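# Fast Decremental Minimum-Cut Based Graph Clustering with Exact Quality Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

The cut clustering of Flake, Tarjan and Tsioutsiouliklis partitions a weighted graph so that every cluster $S$ has expansion at least $\alpha$ and boundary weight at most $\alpha|V\setminus S|$. Saha and Mitra asked whether a clustering can be updated in time sublinear in the cluster size, or independent of it. We show that under edge deletions this is possible with no loss in either condition. Let the vertex set be fixed, and let $\alpha$ and the weights be polynomially bounded integers. Our Las Vegas algorithm processes $q$ online deletions and weight decreases in expected total time $(n+m+q)\,n^{o(1)}$, on a graph with $n$ vertices and $m$ edges. The best previous bound known to us is $m^{1+o(1)}$ for each update.

Under the Strong Exponential Time Hypothesis, we also show that $n^{1-o(1)}$ amortized time is necessary in sparse weighted graphs for mixed edge updates, for vertex insertions alone, and for vertex deletions alone. Edge insertions alone take almost-linear total time when their sequence is known in advance. Their online case remains open.

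## 1 Introduction

A good clustering of a graph has clusters that are hard to cut and boundaries that are light. Kannan, Vempala and Vetta [12] expressed this as a pair of criteria. Flake, Tarjan and Tsioutsiouliklis [6] found a variant in which a single number $\alpha$ is both a lower bound inside the clusters and an upper bound between them. A minimum-cut tree meets their two conditions exactly, although expansion is NP-hard to compute. Because there is no gap between the conditions, one unit of weight can invalidate a clustering. We study the cost of preserving both conditions while the graph changes.

### 1.1 Previous Work on Graph Clustering

The algorithm of [6] joins an artificial sink to all vertices and computes a Gomory–Hu tree [7]. Hamann, Hartmann and Wagner [10] study the communities that this produces. Gomory–Hu trees can now be computed deterministically in almost-linear time [1, 15], so the static problem is essentially settled.

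### 1.2 Dynamic Graphs and Decremental Graph Clustering

Saha and Mitra [17] proposed to recluster only the one or two clusters touched by an update, in time $O(k^3)$ for clusters of size at most $k$. They closed by asking for an update time that is sublinear in $k$ or independent of it. Görke, Hartmann and Wagner [9] found an error in that method and gave a correct algorithm, which was extended to hierarchies in [5]. These algorithms reuse old cuts, but one update can require linearly many maximum flows. In the worst case they do not improve on recomputation.

Two other lines of work come close. Expander pruning [18] and dynamic expander hierarchies [8] maintain well-connected clusters. They lose constant or subpolynomial factors in expansion and control the total weight between clusters, so they do not give the conditions of [6].

Van den Brand et al. [3] detect, in almost-linear total time, the first deletion that makes a fixed flow problem infeasible. In clustering, that event only marks the first split. There may be $n-1$ splits, and the source of the flow may change along the way. Restarting each time takes quadratic time.

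### 1.3 Contribution

Throughout, $\alpha$ and the weights are positive integers bounded by a polynomial in $n$.

- We maintain both conditions of [6] exactly under online edge deletions and weight decreases, on a fixed vertex set, in expected total time $(n+m+q)n^{o(1)}$ (Theorem 1). No assumption is made on cluster sizes, degrees or density. An update changes only the cluster that contains the edge, which is the locality sought in [17].
- The same bound holds for edge insertions whose sequence is known in advance (Corollary 1).
- Under the Strong Exponential Time Hypothesis (SETH), mixed edge updates, vertex insertions and vertex deletions each require essentially quadratic total time in sparse weighted graphs (Theorem 2).

What we maintain is the quality guarantee. Our clustering begins as the cut clustering, but later it need not be the cut clustering of the current graph. Theorem 1(c) describes communities that it never splits.

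Several ingredients are borrowed. We use the min-ratio cut data structure of [3] as a black box. Optimizing over vertex potentials, and dropping an edge once its potential difference is very large, also follow [3], and our edge weights resemble those of Li and Wice [13]. Choosing a random representative that survives for a long time is an idea of Roditty and Zwick [16]. The description of minimum cuts by residual graphs is due to Picard and Queyranne [14].

### 1.4 Organization

Section 2 recalls cut clustering. Section 3 gives the algorithm and its analysis. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Clustering Using Mincut Tree

### 2.1 Preliminaries

The input is an undirected graph $G=(V,E,w)$. An edge of weight zero is absent, and $G[Q]$ is the subgraph induced by $Q$. Arithmetic operations take unit time.

Consider any weighted graph $H$ on a set $P$ of $N\le n$ vertices. We write $c(A,B)$ for the total weight between disjoint sets $A$ and $B$, and put $c(A)=c(A,P\setminus A)$. A subscript names the graph when needed. Define
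$$f(X)=c(X)+\alpha|X|.$$
This is the cut value of $X$ after a sink $t$ has been joined to every vertex by an edge of weight $\alpha$. Like every cut function, it is submodular and posimodular:
$$f(X\cap Y)+f(X\cup Y)\le f(X)+f(Y),\qquad f(X\setminus Y)+f(Y\setminus X)\le f(X)+f(Y).$$

### 2.2 Clustering Algorithm

Let $\lambda(v)=\min\{f(X):v\in X\subseteq P\}$. Then $\lambda(v)\le f(P)=\alpha N$. By submodularity, one minimizer is contained in all the others. We call it the *community* $C(v)$. The maximal communities form the *cut clustering* of $H$, and we call them the clusters of $H$. The following facts are standard (see [6, 10]).

**Lemma 1.**

(a) *If $u\in C(v)$, then $C(u)\subseteq C(v)$. If neither of $u,v$ lies in the community of the other, the two communities are disjoint. Hence the clusters partition $P$.*

(b) *The set $Z=C(v)$ satisfies $c(Z)\le\alpha|P\setminus Z|$ and*
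$$c(T,Z\setminus T)>\alpha|T|+c(T,P\setminus Z)\quad\text{for all nonempty }T\subseteq Z\setminus\{v\}.\tag{1}$$

(c) *Every set $Z\ni v$ that satisfies (1) is contained in $C(v)$.*

(d) *The cut clustering and all sizes $|C(v)|$ can be computed deterministically in time $(N+|E(H)|)n^{o(1)}$.*

*Proof.* (a) In the first case, submodularity shows that $C(u)\cap C(v)$ is a minimizer for $u$. In the second, posimodularity shows that $C(u)\setminus C(v)$ is one.

(b) The two claims restate $f(Z)\le f(P)$ and $f(Z\setminus T)>f(Z)$.

(c) Since $f(Z\cup C(v))\ge f(C(v))$, we have $f(Z\cap C(v))\le f(Z)$. By (1), $Z\setminus C(v)$ is empty.

(d) Give the sink edges weight $\alpha+1/(N+1)$ and scale to integers. Now $C(v)$ is the unique minimum $v$–$t$ cut. Compute a Gomory–Hu tree by [15], with the deterministic maximum flow algorithm of [3], and root it at $t$. Then $C(v)$ is the subtree below the lightest edge between $v$ and $t$. □

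### 2.3 Clustering Quality

A partition of $V$ is *$\alpha$-good* if each of its clusters $S$ satisfies the conditions of [6]:

- **(Q1)** $c(T,S\setminus T)\ge\alpha\min\{|T|,|S\setminus T|\}$ for every $T\subseteq S$.
- **(Q2)** $c(S,V\setminus S)\le\alpha|V\setminus S|$.

By Lemma 1(b), the cut clustering is $\alpha$-good. If all weighted degrees are at most $\alpha(n-1)$, so is the partition into singletons. For this reason we also prove a version of Lemma 1(c), which keeps communities together.

## 3 Decremental Clustering with Min-Cut Tree

**Theorem 1.** *Let the initial graph $G_0$ have $n$ vertices and $m$ edges, and let $\alpha$ and the weights be positive integers bounded by $n^{O(1)}$. There is a Las Vegas algorithm that maintains a cluster label for each vertex under $q$ online edge deletions and integer weight decreases, in expected total time $(n+m+q)n^{o(1)}$, including preprocessing. It has the following properties.*

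(a) *The clustering is always $\alpha$-good for the current graph $G$.*

(b) *It begins as the cut clustering of $G_0$. An update can only split the cluster containing both ends of the edge. Each vertex changes its label at most $\log_2 n$ times.*

(c) *A set $Z$ lies within one cluster if, for some $v\in Z$, every nonempty $T\subseteq Z\setminus\{v\}$ satisfies*
$$c_G(T,Z\setminus T)>\alpha|T|+c_{G_0}(T,V\setminus Z).$$

(d) *The clusterings do not depend on the random bits. Thus the time bound also holds when updates are chosen after seeing earlier clusterings.*

### 3.1 Intuition

A set satisfies (Q1) if one of its vertices can send $\alpha$ units of flow to each of the others simultaneously. A deletion may destroy this flow. We therefore keep a private copy of the cluster, and lower the weight of the edge in the copy only as far as a flow survives. If we must stop early, the edge lies in a cut whose capacity equals the demand behind it. Splitting at this exact point loses nothing in either condition. The remaining weight stays in the copy, so the same flow problem serves for the next deletion.

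We keep a copy for as long as one cluster holds more than half of its vertices. Many vertices may be able to act as the source for this cluster. We show that their set only shrinks, so a random source has to be replaced only $O(\log n)$ times in expectation.

### 3.2 Algorithm

As before, $H$ is a graph on a set $P$ of $N$ vertices. We borrow the term *prime vertex* from [17], with a different definition.

**Definition 1.** The graph $H$ is *full* if $\lambda(r)=\alpha N$ for some vertex $r$. A vertex $v$ is *prime* if $|C(v)|>N/2$.

**Lemma 2.** *In a full graph, every prime $v$ has $\lambda(v)=\alpha N$. All primes have the same community, and it is a cluster of $H$.*

*Proof.* Let $v$ be prime, and let $r$ be any vertex with $\lambda(r)=\alpha N$. Suppose $r\notin C(v)$. Then $f(P\setminus C(v))\ge\alpha N$, which says $c(C(v))\ge\alpha|C(v)|$. This gives $\lambda(v)\ge2\alpha|C(v)|>\alpha N$, which is impossible. So $r\in C(v)$, and therefore $\lambda(v)=\alpha N$.

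We may now take $r$ to be any other prime. Two primes thus lie in each other's communities, and these are equal by Lemma 1(a). A community containing this set is itself the community of a prime, so the set is maximal. □

If primes exist, we call their community the *core*. A *unit step* lowers by one the weight of an edge with both ends in the core.

**Lemma 3.** *Let $H$ be full with core $S$, and let $H'$ result from a unit step.*

(a) *$H'$ is full, and $S$ is a union of clusters of $H'$.*

(b) *Every prime of $H'$ is a prime of $H$.*

(c) *If $H'$ has a core $S'$, then $S'\subseteq S$. The set $T=S\setminus S'$ satisfies $|T|<N/2$ and $c_{H'}(T)\le\alpha|P\setminus T|$.*

*Proof.* Let $f',\lambda',C'$ refer to $H'$, and let $s$ be a prime of $H$.

(a) A set $X\ni s$ with $f(X)=\alpha N$ contains $S$, so the step does not change its value. Every other set containing $s$ has $f(X)\ge\alpha N+1$. Hence $\lambda'(s)=f'(S)=\alpha N$, and $H'$ is full.

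If $u\in S$, then $f'(C'(u)\cup S)\ge f'(S)$. By submodularity $C'(u)\cap S$ is a minimizer for $u$, so $C'(u)\subseteq S$.

If $u\notin S$, then $\lambda'(u)\le f'(P\setminus S)=2\alpha(N-|S|)<\alpha N$. Hence $s\notin C'(u)$, and $f'(S\setminus C'(u))\ge f'(S)$. By posimodularity $C'(u)\setminus S$ is a minimizer for $u$, so $C'(u)$ is disjoint from $S$.

(b) Let $v$ be a prime of $H'$. Lemma 2 gives $\lambda'(v)=\alpha N\ge f(C(v))\ge f'(C(v))$. Thus $C(v)$ is a minimizer for $v$ in $H'$, and $C'(v)\subseteq C(v)$. So $v$ is a prime of $H$.

(c) The last inclusion says $S'\subseteq S$. Since $|S'|>N/2$, we have $|T|<N/2$ and
$$c_{H'}(T)\le c_{H'}(S)+c_{H'}(S')=\alpha(N-|S|)+\alpha(N-|S'|)\le\alpha(N-|S|+|S'|)=\alpha|P\setminus T|.\qquad\square$$

We follow the core by means of flows. Orient the edges arbitrarily. Given demands $d$ that sum to zero, a flow $x$ is *feasible* if $|x_e|\le w_e$ on every edge and the net inflow at each vertex $v$ is $d(v)$.

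**Definition 2.** An edge $e$ is *forced* if $|x_e|=w_e$ in every feasible flow.

The *demands of $s$* are $d(v)=\alpha$ for $v\ne s$, and $d(s)=-\alpha(N-1)$.

**Lemma 4.** *The demands of $s$ have a feasible flow if and only if $\lambda(s)=\alpha N$. In that case no edge inside $C(s)$ is forced, and $C(s)$ is the component of $s$ in the graph of unforced edges.*

*Proof.* By the max-flow min-cut theorem, feasibility means that $c(X)\ge\alpha|P\setminus X|$ for all $X\ni s$. This is the condition $\lambda(s)=\alpha N$. Equality then holds for $X=C(s)$, so every feasible flow saturates the boundary of $C(s)$ outwards.

Fix a feasible flow, and let $R$ be the set reachable from $s$ in its residual graph. Then $R\subseteq C(s)$. The boundary of $R$ is saturated outwards, so $f(R)=\alpha N$ and $R=C(s)$. In particular $C(s)$ is connected.

The set reachable from any other vertex also has its boundary saturated outwards. Its total demand is therefore at most zero, so it contains $s$. Hence the vertices of $C(s)$ all reach one another in the residual graph.

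Suppose an edge inside $C(s)$ is saturated from $a$ to $b$. Diverting a little of its flow along a residual path from $a$ to $b$ shows that it is not forced. □

Let $e$ be unforced, and let $b$ be an integer with $0\le b<w_e$. The operation LOWER$(e,b)$ sets $w_e$ to the least integer $w'\ge b$ for which a feasible flow exists. The next lemma is proved in Section 3.5.

**Lemma 5.** *Consider a graph with $N\le n$ vertices and $M$ edges, with integer weights and feasible integer demands bounded by $n^{O(1)}$. A deterministic data structure performs $p$ operations LOWER, and reports edges as they become forced, in total time $(N+M+p)n^{o(1)}$. Each operation lowers $w_e$ by at least one, and ends with $w_e=b$ or with $e$ forced.*

Forced edges stay forced. We keep the unforced edges in the connectivity structure of [11]. By Lemma 4, this gives $|C(s)|$ and lists the vertices that leave $C(s)$, at polylogarithmic cost per edge and vertex.

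**Definition 3.** A *block* consists of a fixed set $P\subseteq V$, a full graph $H$ on $P$, its core $S$, a prime $s$, and the data structures above for the demands of $s$.

The maintained clusters are the cores of the open blocks. A vertex that leaves a core remains in that block's graph $H$, but takes its label from a new block. The algorithm begins with START$(V)$.

```
START(Q)
begin
    For each cluster P of the cut clustering of the current G[Q]
        Open a block with H := G[P] and S := P
        Label the vertices of P with this block
        Choose a prime s of H uniformly at random
        Build the data structures for the demands of s
end
```

**Figure 1. Opening Blocks**

A cluster $P$ of $G[Q]$ is the community of some vertex $v$. By (1), $c(T,P\setminus T)>\alpha|T|$ for all nonempty $T\subseteq P\setminus\{v\}$. So the community of $v$ in $G[P]$ is all of $P$, and the new graph $H$ is full with core $P$.

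Figure 2 lowers the weight of $e$ to $b$. A deletion is the case $b=0$.

```
DECREASE(e, b)
begin
    Set the weight of e in G to b
    If the ends of e have different labels, Return
    Let (P, H, S, s) be their block
    While e lies inside S and its weight in H exceeds b
        LOWER(e, b) in H
        If |C(s)| <= |P|/2
            Compute the cut clustering and the primes of H
            If H has no prime
                Close the block
                START(Q) for each cluster Q of H contained in S
                Return
            Choose a new prime s uniformly at random
            Rebuild the data structures for the demands of s
        T := S - C(s);  S := C(s)
        If T is nonempty, START(T)
end
```

**Figure 2. Edge Deletion and Weight Decrease**

### 3.3 Time Complexity

**Lemma 6.** *Every call of LOWER in Figure 2 is a sequence of unit steps. Only the last of them can change the core or make $s$ cease to be prime. The graphs $H$ stay full. The blocks, their graphs and their cores do not depend on the random choices.*

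*Proof.* Suppose the call takes the weight of $e$ from $w$ to $w'$, and let $w'<j\le w$. The demands of $s$ are feasible at weight $j-1$. Hence, at weight $j$, the edge $e$ crosses no set $X\ni s$ with $f(X)=\alpha N$. The family of these sets is therefore the same for all such $j$, and so is its least member $C(s)=S$. This proves the first two claims. Fullness follows from Lemma 3(a).

Consequently Figure 2 implements the following rule. Make unit steps on $e$ as long as its weight exceeds $b$ and it lies inside a core. Whenever the core shrinks, call START on the set that left. If the core disappears, call START on each cluster into which it falls. This rule does not mention $s$. □

This proves Theorem 1(d), and we may regard the update sequence as fixed.

Consider one block. By Lemmas 3(b) and 6, its set of primes shrinks in a way that does not depend on the random choices. Order the current $j$ primes by the time at which they cease to be prime, latest first, breaking ties arbitrarily. If we choose the $i$-th, at most $i-1$ primes remain when it has to be replaced. Let $a_j$ be the largest possible expected number of choices when at most $j$ primes remain. A choice among exactly $j$ primes leads to at most
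$$1+\frac1j\sum_{i<j}a_i$$
choices in expectation, where $a_0=0$. Induction gives $a_j\le1+\frac12+\dots+\frac1j=O(\log n)$.

By Lemmas 4 and 5, the loop in Figure 2 repeats only after a new prime has been chosen. By Lemmas 1(d) and 5, a block that receives $p$ updates therefore takes expected time
$$(|P|+|E(G_0[P])|+p)\,n^{o(1)}.$$

The sets that a block passes to START are disjoint subsets of $P$, each of size at most $|P|/2$. This follows from Lemma 3(c) when the core shrinks, and from the absence of primes when the block closes. Thus the blocks form at most $1+\log_2n$ generations, and the blocks of one generation are disjoint. Extracting and clustering the graphs $G[Q]$ takes $(n+m)n^{o(1)}$ time per generation.

Each update goes to at most one block. The expected total time is therefore $(n+m+q)n^{o(1)}$. A vertex changes its label only when it enters the next generation, which gives Theorem 1(b).

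### 3.4 Proof of Clustering Quality

Every weight in a graph $H$ lies between its current value in $G$ and its value in $G_0$. After each update, $H$ and $G$ agree inside the core, by the stopping condition in Figure 2.

**Condition (Q1).** A maintained cluster $S$ is the community $C(s)$ in its graph $H$. Given a cut of $S$, let $T$ be the side without $s$. Inequality (1) gives
$$c_G(T,S\setminus T)=c_H(T,S\setminus T)\ge\alpha|T|.$$

**Condition (Q2).** For $A\subseteq B$, say that $A$ is *light in* $B$ if $c_G(A,B\setminus A)\le\alpha|B\setminus A|$. Weight decreases preserve this relation. It is also transitive, for if $A$ is light in $B$ and $B$ is light in $D$, then
$$c_G(A,D\setminus A)\le c_G(A,B\setminus A)+c_G(B,D\setminus B)\le\alpha|D\setminus A|.$$
Since $H$ dominates $G[P]$, we have three facts.

- A core is light in its block's set $P$, by Lemma 1(b).
- A set $P$ opened by START$(Q)$ is light in $Q$, by Lemma 1(b).
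- A set $Q$ passed on by a block is light in that block's set $P$. This is Lemma 3(c) when the core shrinks, and Lemma 1(b) when the block closes.

Chaining these facts shows that every maintained cluster is light in $V$, which is (Q2). By Lemma 3(a), closing a block passes on exactly the vertices of its core, so the maintained clusters partition $V$. This proves Theorem 1(a).

**Communities stay together.** Let $Z$ satisfy the hypothesis of Theorem 1(c) at the present time. Every graph $H$ or $G[Q]$ used so far has weights between those of $G$ and $G_0$. If its vertex set contains $Z$, then $Z$ satisfies (1) in it, and lies in one of its clusters by Lemma 1(c). The algorithm separates two vertices only when they lie in different clusters of the graph in use. By induction over the splits, $Z$ has never been divided. This proves Theorem 1(c).

### 3.5 Lowering Weights in Almost-Linear Time

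It remains to prove Lemma 5. We use the following result of [3, Section 5], in the form stated in [13, Definition 12 and Theorem 13]. Here $\partial X$ is the set of edges with exactly one end in $X$.

**Min-ratio cut structure.** *For some $\kappa=n^{o(1)}$ with $\kappa\ge1$, there is a deterministic data structure with a parameter $\Delta>0$ that stores a graph with edge weights $u$, a vertex vector $g$ of sum zero, and vertex potentials $y$. It can insert or delete an edge, transfer an amount between two entries of $g$, and read a potential. It maintains numbers $g^*\le0$ and $u^*>0$ such that, for an implicit set $X^*$,*
$$g(X^*)=g^*,\qquad u(\partial X^*)\le u^*,\qquad \frac{g^*}{u^*}\le\frac1\kappa\min_{u(\partial X)>0}\frac{g(X)}{u(\partial X)}.$$
*For $0<\eta\le1/u^*$, the operation TOGGLE$(\eta)$ adds $\eta$ to $y$ on $X^*$. It returns a set containing every edge $e=vv'$ for which $u_e(y(v)-y(v'))$ has changed by at least $\Delta$ since $e$ was inserted or last returned. If all $u_e$, $1/u_e$ and $|g(v)|$ are at most $n^{O(1)}$, each operation takes amortized time $n^{o(1)}$, and $\tau$ toggles return at most $n^{o(1)}\tau/\Delta$ edges.*

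The cited statement requires the logarithms of these bounds to be polylogarithmic in the instance size. We ensure this by padding to at least $2^{\sqrt{\log n}}$ vertices, with zero demands, which is within our time bound.

**State.** Assume $M\ge1$, and let $W$ be the largest initial weight. Put
$$B=(10MW)^2,\qquad\Lambda=\ln(1+2BW),\qquad\gamma=\frac1{8\kappa},\qquad\Delta=\frac\gamma{16}.$$
Then $\Lambda=O(\log n)$. Also $\Lambda\le11MW$, so $B>2M\Lambda$.

For $w>0$ define
$$h(w,z)=w|z|-\ln(1+w|z|),\qquad u(w,z)=\frac1{1/w+|z|},\qquad x(w,z)=\operatorname{sgn}(z)\,\bigl(w-u(w,z)\bigr),$$
and let $h(0,z)=0$. Differentiation gives
$$\frac{\partial h}{\partial z}=x,\qquad\frac{\partial x}{\partial z}=u^2,\qquad\frac{\partial h}{\partial w}=|z|\,\frac{w|z|}{1+w|z|}\ge0.\tag{2}$$

Let $z_e$ be the potential at the head of $e$ minus the potential at its tail. Each edge is *live* or *frozen*, and has a stored flow $\bar x_e$. The vector $g$ is always the net inflow of $\bar x$ minus $d$. Initially $y=0$ and every edge is live.

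To *refresh* a live edge, remove it from the min-ratio structure, read $\bar z_e:=z_e$, apply the first case below that fits, and update $g$.

1. If $w_e=0$, set $\bar x_e=0$ and discard the edge.
2. If $|\bar z_e|\ge B$, freeze the edge permanently with $\bar x_e=\operatorname{sgn}(\bar z_e)w_e$.
3. Otherwise set $\bar x_e=x(w_e,\bar z_e)$, and insert the edge with weight $\bar u_e=u(w_e,\bar z_e)$.

A live edge has $|\bar x_e|=w_e-\bar u_e$ and $1/(1+B)\le\bar u_e\le W$. To keep the graph in the min-ratio structure connected, we add a spanning star of dummy edges with equal weights summing to $1/(1+B)$. These edges carry no flow and are ignored when returned.

We begin by refreshing every edge and calling SETTLE.

```
SETTLE
begin
    While g*/u* <= -γ
        TOGGLE(Δ/u*) and refresh the returned live edges
end

LOWER(e, b)
begin
    While e is live and w_e > b
        w_e := max{ b, w_e - ⌈ū_e/2⌉ }
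        Refresh e;  SETTLE
end
```

**Figure 3. Lowering a Weight**

*Proof of Lemma 5.* Define
$$\Phi=\sum_{e\text{ live}}h(w_e,z_e)+\sum_{e\text{ frozen}}\bar x_ez_e-\sum_vd(v)y(v).$$
Initially $\Phi=0$. We prove two invariants together, by induction over the execution.

- **(I1)** A feasible flow exists, and every feasible flow agrees with $\bar x$ on the frozen edges.
- **(I2)** $\Phi$ increases only when an edge is frozen, and then by at most $\Lambda$.

We use throughout that the polytope of feasible flows has integral vertices.

*Step 1: a toggle decreases $\Phi$.* Before a toggle, every live edge has $\bar u_e|z_e-\bar z_e|\le\Delta$. An edge of $\partial X^*$ has $\bar u_e\le u^*$. Hence $\bar u_e|z_e-\bar z_e|\le2\Delta\le1/2$ throughout the toggle. It follows that live edges always have $|z_e|\le2B$, and that $u(w_e,z)\le2\bar u_e$ for $z$ between $\bar z_e$ and $z_e$. By (2),
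$$|x(w_e,z_e)-\bar x_e|\le4\bar u_e^2\,|z_e-\bar z_e|\le8\Delta\bar u_e.$$
As the potentials on $X^*$ rise, the derivative of $\Phi$ is therefore at most $g^*+8\Delta u^*\le-\gamma u^*/2$. The toggle decreases $\Phi$ by at least $\gamma\Delta/2$.

*Step 2: frozen edges are forced.* Any feasible flow $x^\circ$ satisfies $\sum_vd(v)y(v)=\sum_ex^\circ_ez_e$. By (I1),
$$\Phi=\sum_{e\text{ live}}\bigl(w_e|z_e|-x^\circ_ez_e\bigr)-\sum_{e\text{ live}}\ln(1+w_e|z_e|).\tag{3}$$
The terms of the first sum are nonnegative, and the second sum is at most $M\Lambda$. By (I2), $\Phi\le M\Lambda$. Thus $\Phi\ge-M\Lambda$, and the first sum is at most $2M\Lambda<B$.

Suppose $e$ is about to be frozen, so that $|z_e|\ge B$. Its term in (3) shows that $w_e-\operatorname{sgn}(z_e)x^\circ_e<1$. Hence $x^\circ_e=\operatorname{sgn}(z_e)w_e$ for every integral feasible flow, and so for every feasible flow. Freezing therefore preserves (I1). It increases $\Phi$ by $\ln(1+w_e|z_e|)\le\Lambda$, which preserves (I2).

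*Step 3: after SETTLE, no live edge is forced.* When SETTLE stops, every ratio $g(X)/u(\partial X)$ exceeds $-\kappa\gamma=-1/8$. Taking complements gives $|g(X)|\le u(\partial X)/8$.

If $\partial X$ contains a live edge, its dummy edges weigh no more than its live edges. If it contains none, then $g(X)=0$ by (I1). In both cases
$$|g(X)|\le\frac14\sum_{e\in\partial X,\ e\text{ live}}\bar u_e.$$
By the max-flow min-cut theorem, there is a flow $x'$ on the live edges with net inflow $-g$ and $|x'_e|\le\bar u_e/4$. Then $\bar x+x'$ is feasible, and
$$|\bar x_e+x'_e|\le w_e-\tfrac34\bar u_e\quad\text{for every live edge }e.\tag{4}$$
So after SETTLE the frozen edges are exactly the forced edges.

*Step 4: lowering is safe.* As $x^\circ$ ranges over the feasible flows, $x^\circ_e$ ranges over an interval with integer endpoints. The least value of $|x^\circ_e|$ is thus an integer, and by (4) it is at most $w_e-\lceil3\bar u_e/4\rceil$. An iteration of LOWER therefore leaves a feasible flow. The set of feasible flows only shrinks, so (I1) is preserved. By (2), $\Phi$ does not increase, so (I2) is preserved. This completes the induction.

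An unforced edge is live, so LOWER makes at least one iteration. It stops when $w_e=b$ or when $e$ is forced. A forced edge cannot be lowered further, so the final weight is the one specified.

*Step 5: running time.* By (I2) and the bound $\Phi\ge-M\Lambda$, all decreases of $\Phi$ sum to at most $2M\Lambda$. By Step 1 there are at most $4M\Lambda/(\gamma\Delta)=Mn^{o(1)}$ toggles. They return $Mn^{o(1)}$ edges.

Except for the last iteration of each call, an iteration of LOWER decreases $w_e$ by at least $\bar u_e/2$. If $\bar u_e\ge w_e/4$, the weight falls to at most $7/8$ of its value. This happens $O(\log n)$ times per edge.

Otherwise $w_e>4\bar u_e$, and
$$|z_e|\ge|\bar z_e|-\frac{\Delta}{\bar u_e}=\frac{1-\Delta}{\bar u_e}-\frac1{w_e}\ge\frac1{2\bar u_e}.$$
During the first $\bar u_e/2$ units of the decrease, the weight $w$ stays above $2\bar u_e$, so $w|z_e|\ge1$. By (2), $\partial h/\partial w\ge1/(4\bar u_e)$ in this range, and $\Phi$ falls by at least $1/8$. There are at most $16M\Lambda$ such iterations.

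In all, we perform $(N+M+p)n^{o(1)}$ operations on the min-ratio structure. □

This completes the proof of Theorem 1. Reversing time covers the case of a stored graph whose edges are presented in a known order.

**Corollary 1.** *Let a sequence of $m$ edge insertions into $n$ initially isolated vertices be given in advance, with weights and $\alpha$ as in Theorem 1. In expected time $(n+m)n^{o(1)}$ one can compute an $\alpha$-good clustering for every prefix. These clusterings are represented by $O(n\log n)$ label changes in all, and the last is the cut clustering of the final graph.*

*Proof.* Apply Theorem 1 to the final graph, delete its edges in reverse order, and read the label changes backwards. □

## 4 Lower Bounds for the Other Updates

We reduce from the orthogonal vectors problem, in the manner of [2, 4]. Its input consists of two sets $\mathcal A,\mathcal B$ of $\nu$ vectors in $\{0,1\}^D$. The question is whether some $a\in\mathcal A$ and $b\in\mathcal B$ are orthogonal. Under SETH for randomized algorithms, this cannot be decided in time $\nu^{2-\delta}D^{O(1)}$ for any $\delta>0$ [19]. The reduction below works whichever $\alpha$-good clustering an algorithm chooses.

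**Theorem 2.** *Assume SETH for randomized algorithms, and fix $\delta>0$. Allow any one of the following kinds of updates:*

1. *insertions and deletions of edges;*
2. *insertions of vertices of degree two, together with their edges;*
3. *deletions of vertices of degree two.*

*Consider graphs with $\Theta(n)$ vertices and $O(n)$ edges, with $\alpha$ and the weights polynomially bounded integers. No algorithm that is correct with high probability can maintain an $\alpha$-good clustering through $O(n)$ updates and $O(n)$ same-cluster queries in total time $O(n^{2-\delta})$, including preprocessing.*

*Proof.* Assume $\nu\ge2$. Append to each $b\in\mathcal B$ its complement, and append zeros to each $a\in\mathcal A$. Let $D$ now denote the new dimension. Orthogonality is unchanged, and every $b$ has exactly $\ell=D/2$ ones. Put $\mu=2\nu$ and $\alpha=(D+3)\mu$.

**The graph.** There are two vertices $s$ and $z$, one vertex for each coordinate $i$, one for each $a\in\mathcal A$, and $4\nu D$ padding vertices. Join each coordinate $i$ to $z$ with weight $\mu$, and to every $a$ with $a_i=1$ with weight $1$. For the analysis, regard these edges as arcs leaving $i$, and let $\operatorname{in}$ and $\operatorname{out}$ denote entering and leaving arc weight.

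For a vector $b$ with support $I$, assign prices as follows.

| Vertex $v$ | Price $\pi(v)$ |
|---|---|
| $z$ | $(\ell-1)\mu+1$ |
| coordinate in $I$ | $-\mu$ |
| coordinate outside $I$ | $\mu$ |
| $a\in\mathcal A$ | $2$ |
| padding vertex | $1$ |

Join $s$ to every other vertex $v$ with weight $\alpha+\pi(v)-\operatorname{in}(v)+\operatorname{out}(v)$, which is positive. Then every set $T$ avoiding $s$ satisfies
$$\varphi(T):=c(T)-\alpha|T|=\pi(T)+2\operatorname{out}(T).$$

Let $j$ be the number of vectors in $\mathcal A$ that are not orthogonal to $b$. There are three cases for a nonempty $T$.

- If $z\notin T$, each coordinate in $T$ contributes at least $-\mu+2\mu$, and all other prices are positive. So $\varphi(T)>0$.
- If $z\in T$ and $I\not\subseteq T$, then $\varphi(T)\ge\pi(z)-(\ell-1)\mu>0$.
- If $z\in T$ and $I\subseteq T$, each of the $j$ vectors contributes at least $2$, through its price or through a leaving arc. So $\varphi(T)\ge1-2\nu+2j$. Equality holds for the set $T^*$ consisting of $z$, $I$ and these $j$ vectors.

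**The query.** Let $S$ be the cluster of $s$ in any $\alpha$-good clustering. Condition (Q2) says that $\varphi(V\setminus S)\le0$.

If $j=\nu$, every nonempty $T$ has $\varphi(T)>0$, so $S=V$. If $j<\nu$, then $\varphi(T^*)<0$, and the padding ensures $|T^*|\le|V|/2$. Thus $V$ violates (Q1), and $V\setminus S$ is nonempty. By the first case it contains $z$.

Hence $s$ and $z$ lie in different clusters exactly when $b$ is orthogonal to some vector of $\mathcal A$.

**The updates.** Start with the graph for the first vector of $\mathcal B$. Passing to the next vector changes at most $D$ coordinate prices, each by $\pm2\mu$. With edge updates, we delete the edge from $s$ to the coordinate and reinsert it with its new weight.

With vertex updates we use *tokens*. A token of $i$ is a vertex joined to $s$ with weight $\alpha\pm2\mu$, and to $i$ with weight $10\alpha\nu D$. There will be at most $2\nu D$ tokens, so the latter weight exceeds $\alpha|V|$. A set $T$ that separates a token from its coordinate therefore has $\varphi(T)>0$. For all other sets, the token adds $\pm2\mu$ to the price of $i$. The padding still makes up at least half of $V\setminus\{s\}$, so the analysis of the query is unchanged.

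For insertions, each price change inserts one token. For deletions, we start with $\nu$ tokens of each sign at every coordinate, and each price change deletes one.

In all three cases the graph has $n=\Theta(\nu D)$ vertices and $O(n)$ edges, and we make $O(n)$ updates and $\nu$ queries. A total time of $O(n^{2-\delta})$ would contradict SETH. □

No cluster has more than $|V|$ vertices. So under SETH, for these kinds of updates, there is no algorithm with truly subquadratic preprocessing and amortized update and query time $O(k^{1-\delta})$.

## 5 Conclusion

For the exact conditions of [6] in graphs with polynomially bounded integer weights, the answer to the question of Saha and Mitra depends on the kind of update. Edge deletions can be handled online in almost-linear expected total time, whatever the cluster sizes. Under SETH, mixed edge updates, vertex insertions and vertex deletions each make recomputation essentially optimal in sparse graphs.

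We have solved edge insertions on a fixed vertex set only when their order is known in advance. Whether they can be handled online in almost-linear time is open. It is also open whether the choice of primes, which is the only random step of our algorithm, can be made deterministic.
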